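\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.54cm,left=3cm,right=3cm,bottom=2.54cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\what}{\widehat}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\Bern}{Bern}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\begin{center}
{\LARGE Removing bounded unobserved confounding of rare events with
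exchangeable negative controls:\\[2pt] a sharp threshold and minimax rates}\\
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We estimate the effect on the treated for a rare event when an unobserved
confounder changes the odds of treatment by a factor of at most $\Gamma$. The
study has $n$ units per arm and records $m$ negative control events. We assume
that the events are independent given the confounder, that each has
conditional probability at most $p$, and that the baseline risk functions of
the target and the controls are independent draws from one unknown
distribution. Errors are averaged over these draws. We assume no smoothness,
low rank, completeness or bridge function for the confounder. For fixed
$\Gamma>1$, the minimax mean squared error is of order
\[
p^2\min\Big\{1,\ \frac1{np}+\frac1m+\frac1{p\sqrt{nm}}\Big\}.
\]
An error of $o(p)$ is therefore attainable exactly when $np$, $m$ and $nmp^2$
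diverge, even if almost no unit has any control event. In contrast, when
$p\to0$ and $mp$ is bounded, adjusting for the controls can leave a bias of
order $p$, and normalized nonnegative weights improve on this by at most
logarithmic factors in the worst case. The optimal estimator uses signed
weights computed in one pass over the controls. We also give a confidence
interval for the sample effect that uses neither $\Gamma$ nor $p$ and has
finite sample coverage under exchangeability alone, and we find the pointwise
minimax rate for a H\"older smooth conditional effect when the covariate
density is bounded above and below.
\end{abstract}

\section{Introduction}

Take an observational study with a binary treatment $Z$, covariates $X$, and
an adverse event with potential outcomes $Y_0(1)$ and $Y_0(0)$. We wish to
learn the average and conditional effects on the treated,
\[
\tau:=\E[Y_0(1)-Y_0(0)\mid Z=1],\qquad
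\tau(x):=\E[Y_0(1)-Y_0(0)\mid Z=1,X=x].
\]
Treatment is unconfounded only given a state $U$, which contains $X$ along
with variables that were never recorded. Rosenbaum's model~\cite{Ros02} limits
how strongly the state can influence treatment.

\begin{definition}\label{def:gamma}
Treatment satisfies the \emph{$\Gamma$-selection bias condition} if, for all
states $u$ and $\tilde u$,
\begin{equation}\label{eq:gamma}
\frac{P(Z=1\mid U=u)}{P(Z=0\mid U=u)}\le
\Gamma\,\frac{P(Z=1\mid U=\tilde u)}{P(Z=0\mid U=\tilde u)} .
\end{equation}
\end{definition}

\noindent
The inequality is often imposed only between states that share a value of $X$.
If that version holds with parameter $\Gamma_0$, and the odds of treatment
given $X$ lie in $[1/K,K]$, then~\eqref{eq:gamma} holds with
$\Gamma=(K\Gamma_0)^2$.

Yadlowsky, Namkoong, Basu, Duchi and Tian~\cite{YNBDT} show how to estimate
bounds on treatment effects in this model. One of their motivations is
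post-market drug surveillance, where events are rare. If an event has risk $r$
among the untreated, their bounds for its counterfactual risk among the
treated are
\[
\frac{r}{r+\Gamma(1-r)}\approx\frac r\Gamma
\qquad\text{and}\qquad
\frac{\Gamma r}{1-r+\Gamma r}\approx\Gamma r .
\]
So an observed risk ratio between about $1/\Gamma$ and $\Gamma$ is
inconclusive at every sample size, and $\Gamma$ is itself unknown. Following
Rosenbaum, they suggest choosing $\Gamma$ with the help of an auxiliary
outcome on which the effect is known.

We ask how much such outcomes can deliver. Surveillance databases contain many
\emph{negative controls}, events that the drug does not affect. But these are
rare too. A typical patient has few of them or none, so a patient's record
says little about that patient's state. We show that the bias can nevertheless
be removed, and we determine how much data this takes.

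We observe $n_1$ treated and $n_0$ untreated units, regard the assignments
$Z_i$ as fixed, and put $n=\min\{n_0,n_1\}$. Unit $i$ has outcomes
$Y_{ij}=Y_{ij}(Z_i)\in[0,1]$ for $j=0,\dots,m$. Outcome $0$ is the target.

\begin{assumption}[Exchangeable negative controls]\label{as:exch}
For $j\ge1$, $Y_{ij}(1)=Y_{ij}(0)$. The outcomes have unobserved types
$V=(V_0,\dots,V_m)$, drawn i.i.d.\ from a distribution $\pi$. Given $V$, the
units are independent and are identically distributed within each arm, with
$U_i\sim P_{Z_i}$ for distributions $P_0,P_1$ that do not depend on $V$. Given
$V$ and $U_i$, the variables $Y_{i0}(0),\dots,Y_{im}(0)$ are independent, and
the law of $Y_{ij}(0)$ is a fixed function of $(U_i,V_j)$.
\end{assumption}

\begin{assumption}[Rare events]\label{as:rare}
For some $p\in(0,1]$, $\E[Y_{ij}(z)\mid U_i,V]\le p$ for all $i$, $j$ and $z$.
\end{assumption}

We write $\E[Y_{ij}(0)\mid U_i,V]=pf(U_i,V_j)$. States and types range over
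arbitrary spaces, and $f$ is any measurable function with values in $[0,1]$.
The effect on the target may vary arbitrarily with the state. Let
$\cP=\cP(\Gamma,p)$ be the class of models satisfying
Definition~\ref{def:gamma} and both assumptions. The effects $\tau$ and
$\tau(x)$ are defined conditionally on $V$, while risks and coverage
probabilities average over $V$ as well as over the units. We measure errors in
multiples of $p$. This is a relative error when the baseline risk of the
target is comparable to $p$.

\subsection{Estimating treatment effects}

Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that, for
fixed $\Gamma>1$ and $n_0=n_1=n$,
\begin{equation}\label{eq:rate}
\inf_{\what\tau}\sup_{\cP}\E(\what\tau-\tau)^2\asymp p^2\min\{1,\rho^2\},
\qquad
\rho^2:=\frac1{np}+\frac1m+\frac1{p\sqrt{nm}} .
\end{equation}
The first term is the error of a randomized trial. The second remains when
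there are infinitely many units. The third is specific to rare events, and it
dominates when $np^2\le m\le n$. It is governed by $nmp^2$, which bounds the
expected number of times that the target and a control occur in the same
untreated unit. The number of control events per unit, which is at most $mp$
on average, need not grow and may tend to zero. The third term is unavoidable
even with a binary confounder. In the regime where it dominates, an arbitrary
confounder is thus no harder than a binary one.

Familiar methods do not attain~\eqref{eq:rate}. Take $p=n^{-1/2}$ and
$m=n^{1/2}$, so that $\rho^2\asymp n^{-1/4}$. Perfect adjustment for the
covariates and all the controls can then leave a bias of order $p$. Every
matching or weighting estimator with nonnegative normalized weights, chosen
without the target outcome, has worst-case mean squared error at least of
order $p^2/\log^2n$ (Proposition~\ref{prop:fail}).

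Our estimator uses signed weights, produced by one pass of the least mean
squares recursion over the controls. When events are rare and $n$ is much
larger than $m$, its step size is far above the usual stability limit. The
weights are then very noisy and do not estimate propensity odds. The main step
of the analysis (Proposition~\ref{prop:lms}) shows that this noise is nearly
orthogonal to every risk function.

Theorem~\ref{thm:ci} gives an interval for the sample effect on the treated
that requires no sensitivity parameter. Its coverage needs only
exchangeability of the outcomes. Over $\cP$ its width is of order $p\rho$ in
probability, provided that $np\ge1$ and $m$ is large compared with
$\log\log n_0$. Theorem~\ref{thm:cate} gives the minimax rate for $\tau(x)$
when this function is H\"older smooth and the covariate density is bounded
above and below. No other function has to be smooth.

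\subsection{Related Work}

Sensitivity bounds have been developed further since~\cite{YNBDT}, for example
for the marginal sensitivity model~\cite{DGK} and for continuous
treatments~\cite{DT}. Zheng et al.~\cite{ZWDF} use negative controls to narrow
such bounds in a linear factor model. Assumption~\ref{as:exch} is a structural
form of the premise of empirical calibration, due to Schuemie et
al.~\cite{Sch14}, which treats the bias for the target as one more draw from
the distribution of biases among the controls. Calibration widens an interval
to reflect the spread of those biases, and this spread does not decrease as
controls are added.

Proximal inference~\cite{MGT,Cui,KMU,Dea} identifies effects from noisy
proxies under completeness, rank or bridge function conditions. Like our
approach, it exploits conditional independence between proxies, and our
weights play the role of an approximate treatment bridge function. The two
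sets of assumptions are not nested. Proximal methods handle a fixed target and
a fixed number of proxies, while we average over the target and allow models
in which no bridge function exists. Methods based on linear factor
models~\cite{WZHO} or nonparametric panel models~\cite{AI,DHZ} use many
informative measurements of each unit to recover its state or to find similar
units. That is not possible in general when $mp$ is bounded.

The closest earlier work concerns synthetic controls~\cite{ADH}. Ferman and
Pinto~\cite{FP} show that noise in the balanced outcomes biases synthetic
control weights. Chen~\cite{Chen} views the synthetic control method as online
regression and obtains risk bounds from a randomly timed treatment, and we
borrow this reduction. Our interval applies conformal prediction~\cite{VGS}
across outcomes, as Chernozhukov, W\"uthrich and Zhu~\cite{CWZ} do across
time periods.

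The recursion is that of Widrow and Hoff~\cite{WH}, and our proof extends the
potential argument of Cesa-Bianchi, Long and Warmuth~\cite{CLW}. When $p$ is
of order one, their bound already yields the upper bound in~\eqref{eq:rate}.
For rare events it leads to a term $1/(mp)$, so our contribution lies in the
regime $p\to0$. Earlier online methods for noisy features use repeated
measurements or a known noise covariance~\cite{CSS}. Avoiding the diagonal of
a noisy Gram matrix is a known device in spectrum estimation~\cite{KV} and in
the bipartite block model~\cite{FlP}, where the scale $p\asymp(nm)^{-1/2}$
also appears. To our knowledge, the rate~\eqref{eq:rate} is new, as is
consistency for unrestricted $f$ when $mp$ is bounded.

\paragraph*{Notation}
For $a,b\in\R^{n_0}$, let $\ip ab=n_0^{-1}\sum_ia_ib_i$ and
$\|a\|^2=\ip aa$, and let $\one$ be the vector of ones. The operators $\E_z$,
$\var_z$ and $\cov_z$ refer to one unit from arm $z$, given $V$. We write
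$W_i=(Y_{i1},\dots,Y_{im})$ and $\epsilon=(\Gamma-1)/(\Gamma+1)$. The symbols
$\lesssim$ and $\asymp$ hide constants that do not depend on $n_0$, $n_1$, $m$
or $p$.

\section{The Unobserved Potential Outcome}

\subsection{A likelihood ratio shared by all outcomes}

The bounds in~\cite{YNBDT} rest on writing a counterfactual mean as a
reweighted observed mean, with an unknown likelihood ratio of bounded
oscillation. We use the fact that a single ratio serves for every outcome.

\begin{lemma}\label{lem:ratio}
For a model in $\cP$, the ratio $L=dP_1/dP_0$ exists and satisfies
$L\le\Gamma$ and $\chi^2:=\var_0L(U)\le(\Gamma-1)^2/(4\Gamma)$. Moreover,
\[
\E_1[Y_j(0)]=p\,\E_0[L(U)f(U,V_j)],\qquad j=0,\dots,m.
\]
\end{lemma}

\begin{proof}
By Bayes' rule, $L$ is proportional to the odds of treatment. Since
$\E_0L=1$, it takes values in $[c,c\Gamma]$ for some $c\le1$. Expanding
$\E_0[(c\Gamma-L)(L-c)]\ge0$ gives $\chi^2\le(c\Gamma-1)(1-c)$, and we
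maximize over $c$. The identity follows from $\E_1[Y_j(0)]=p\E_1f(U,V_j)$.
\end{proof}

\subsection{Limits of adjustment and of nonnegative weights}

A natural way to use the controls is to add them to the covariates. Under
their usual consistency conditions, regression, inverse propensity weighting
and their doubly robust combinations then estimate
\[
\tau_{\rm adj}:=\E_1\big[Y_0-\E_0[Y_0\mid X,W]\big].
\]
Another way is to choose weights that balance the controls. Call
$\what\tau_\omega=n_1^{-1}\sum_{Z_i=1}Y_{i0}-\sum_{Z_i=0}\omega_iY_{i0}$ a
\emph{convex weighting estimator} if the $\omega_i$ are nonnegative, sum to
one, and are functions of $(Z_i,X_i,W_i)_i$. This class includes matching,
normalized inverse propensity weighting and the synthetic control method.

\begin{prop}\label{prop:fail}
Let $\Gamma>1$ and $n_0=n_1=n$.
\begin{enumerate}
\item[(a)] Some model in $\cP$ has
$|\tau_{\rm adj}-\tau|\ge p\epsilon(1-p)^m/4$ for every value of $V$.
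\item[(b)] Let $r=1+\log(2n)$. In some model in $\cP$, every convex weighting
estimator satisfies
\[
\E(\what\tau_\omega-\tau)^2\ge\frac{p^2\epsilon^4}{4096\,r(mp+r)} .
\]
\end{enumerate}
\end{prop}

\noindent See Appendix~\ref{app:fail} for the proof. Both models have a binary
unobserved confounder.

\section{Estimating the Average Effect on the Treated}

\subsection{Estimation procedure}

For weights $w\in\R^{n_0}$ on the untreated units, define the contrasts
\[
D_j(w):=\frac1{n_1}\sum_{Z_i=1}Y_{ij}-\frac1{n_0}\sum_{Z_i=0}w_iY_{ij}.
\]
Rescale the data by setting $y_j=(n_1p)^{-1}\sum_{Z_i=1}Y_{ij}$ and
$x_j=(Y_{ij}/p)_{i:Z_i=0}\in\R^{n_0}$, so that $D_j(w)=p(y_j-\ip w{x_j})$.
Starting from $w^{(1)}=\one$, compute for $j=1,\dots,m$
\begin{equation}\label{eq:lms}
r_j=y_j-\ip{w^{(j)}}{x_j},\qquad w^{(j+1)}=w^{(j)}+\eta\,r_jx_j,
\end{equation}
with step size
\begin{equation}\label{eq:step}
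\eta=\frac1{144}\min\Big\{1,\ p\sqrt{\frac{n_0}m},\ \frac{pn_0}m\Big\}.
\end{equation}
The estimator is
\begin{equation}\label{eq:est}
\what\tau=D_0(\bar w),\qquad \bar w=\frac1m\sum_{j=1}^mw^{(j)},
\end{equation}
except that we set $\what\tau=0$ if $n_0p<1$. It does not depend on $\Gamma$.
Step $j$ changes only the weights of units with $Y_{ij}\ne0$, so the cost is
linear in the numbers of units, outcomes and recorded events.

To see why the recursion helps, write $x_j=f_j+\zeta_j$, where
$f_j=(f(U_i,V_j))_{i:Z_i=0}$ and $\zeta_j$ is noise. We have $\|f_j\|\le1$,
whereas $\|\zeta_j\|^2$ is typically of order $1/p$. A least squares fit of
the weights involves the squared norms $\|x_j\|^2$, which are mostly noise. In
the recursion,
\[
r_j=y_j-\ip\one{x_j}-\eta\sum_{l<j}\ip{x_l}{x_j}\,r_l ,
\]
so only inner products of distinct outcomes appear. These count
co-occurrences, and they are unbiased for $\ip{f_l}{f_j}$.

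The classical analysis needs $\eta\|x_j\|^2<2$, that is, $\eta\lesssim p$.
The step~\eqref{eq:step} can exceed this by an unbounded factor, in which case
each update overcorrects the outcome it has just seen. This is harmless
because that outcome is never visited again.

\subsection{Finite sample properties and inference}

The next result makes the preceding argument precise for an arbitrary sequence
of risk vectors.

\begin{prop}\label{prop:lms}
Let $p\le1\le n_0p$. Fix $y_1,\dots,y_m\in\R$ and
$f_1,\dots,f_m\in[0,1]^{n_0}$. Let $x_j=f_j+\zeta_j$, where the entries
$\zeta_{ij}$ are independent and centered, with $\E\zeta_{ij}^2\le1/p$ and
$\E\zeta_{ij}^4\le1/p^3$. Then for every fixed $w^*\in\R^{n_0}$, the
recursion~\eqref{eq:lms}--\eqref{eq:step} satisfies
\[
\frac1m\sum_{j=1}^m\E r_j^2\le
\frac{8\|w^*-\one\|^2}{\eta m}
+\frac{16}m\sum_{j=1}^m\big(y_j-\ip{w^*}{f_j}\big)^2
+\frac{144\|w^*\|^2}{n_0p}.
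\]
\end{prop}

\noindent See Appendix~\ref{app:lms} for the proof. We apply it with the
unobserved weights $w_i^*=L(U_i)$. Let
$\tau_{\rm s}=n_1^{-1}\sum_{Z_i=1}\{Y_{i0}(1)-Y_{i0}(0)\}$ be the sample
effect on the treated.

\begin{thm}\label{thm:upper}
There is a universal constant $C$ such that, for every model in $\cP$, the
estimator~\eqref{eq:est} satisfies
\[
\E(\what\tau-\tau)^2+\E(\what\tau-\tau_{\rm s})^2\le
Cp^2\Big\{\frac{1+\chi^2}{np}+\frac{\chi^2}m+\frac{\chi^2}{p\sqrt{nm}}\Big\}
\le C\,\Gamma p^2\rho^2 .
\]
\end{thm}

\begin{proof}
Given $V$, the variable $\tau_{\rm s}$ is an average of $n_1$ i.i.d.\ terms
with mean $\tau$ and second moment at most $2p$. Hence
\begin{equation}\label{eq:sample}
\E(\tau_{\rm s}-\tau)^2\le2p/n_1 .
\end{equation}
Since $|\tau|\le p$, this settles the case $n_0p<1$.

Now let $n_0p\ge1$. Condition on $V$, on all the states and on the treated
outcomes. The entries $\zeta_{ij}=Y_{ij}/p-f(U_i,V_j)$ are then independent
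and centered. They satisfy $\E\zeta_{ij}^2\le1/p$ and $|\zeta_{ij}|\le1/p$, so
Proposition~\ref{prop:lms} applies with $w_i^*=L(U_i)$.

We next remove the conditioning. We have $\E\|w^*-\one\|^2=\chi^2$ and
$\E\|w^*\|^2=1+\chi^2$. Given $V$, the variables $y_j$ and $\ip{w^*}{f_j}$ are
independent and, by Lemma~\ref{lem:ratio}, have the same mean. Their variances
are at most $1/(n_1p)$ and $(1+\chi^2)/n_0$. Therefore
\begin{equation}\label{eq:avg}
\frac1m\sum_{j=1}^m\E r_j^2\le
\frac{8\chi^2}{\eta m}+\frac{16}{n_1p}+\frac{160(1+\chi^2)}{n_0p}.
\end{equation}

Let $\tilde y_0=(n_1p)^{-1}\sum_{Z_i=1}Y_{i0}(0)$. Then
$\what\tau-\tau_{\rm s}=p(\tilde y_0-\ip{\bar w}{x_0})$. The columns
$(Y_{ij}(0))_i$, $j=0,\dots,m$, are exchangeable, and $w^{(j)}$ depends only
on columns $1,\dots,j-1$. So $\tilde y_0-\ip{w^{(j)}}{x_0}$ has the same law
as $r_j$. By Jensen's inequality, $\E(\what\tau-\tau_{\rm s})^2/p^2$ is at
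most the left side of~\eqref{eq:avg}. Substituting~\eqref{eq:step} and
using~\eqref{eq:sample} gives the first inequality. The second holds because
$1+\chi^2\le\Gamma$.
\end{proof}

For inference we use some of the controls to choose the step size and others
to measure the remaining error. Fix $\alpha\in(0,1)$, put
$\ell=\lfloor m/3\rfloor$ and $k=\lfloor\alpha(\ell+1)\rfloor$, and suppose
that $k\ge1$. Take three fixed disjoint groups of $\ell$ controls.
\begin{enumerate}
\item For each $p'$ in the grid $\{2^{-g}:g=0,\dots,\lfloor\log_2n_0\rfloor\}$,
compute $\bar w(p')$ from the first group, using $(p',\ell)$ in place of
$(p,m)$.
\item Let $t(p')$ be the $\lceil k/4\rceil$-th largest value of
$|D_j(\bar w(p'))|$ in the second group. Let $\what w=\bar w(p')$ for the
smallest $p'$ that minimizes $t(p')$.
\item Let $q$ be the $k$-th largest value of $|D_j(\what w)|$ in the third
group, and report
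\[
\what{\rm CI}=[D_0(\what w)-q,\ D_0(\what w)+q].
\]
\end{enumerate}

\begin{thm}\label{thm:ci}
Let $k\ge1$.
\begin{enumerate}
\item[(a)] If treatment does not affect outcomes $1,\dots,m$ and the columns
$(Y_{ij}(0))_i$, $j=0,\dots,m$, are exchangeable, then
$\Prob(\tau_{\rm s}\in\what{\rm CI})\ge1-\alpha$.
\item[(b)] If the model is in $\cP$ and $n_0p\ge1$, then for every $\delta>0$
and a universal constant $C$,
\[
\Prob\Big(q>Cp\rho\sqrt{\Gamma/(\alpha\delta)}\Big)
\le\delta+(1+\log_2n_0)e^{-k/8}.
\]
\end{enumerate}
\end{thm}

\noindent See Appendix~\ref{app:ci} for the proof. Part (a) uses neither
conditional independence nor any bound on the confounding.
By~\eqref{eq:sample} and Chebyshev's inequality, adding
$\sqrt{2p/(n_1\delta)}$ to $q$ gives an interval that covers $\tau$ with
probability at least $1-\alpha-\delta$ over $\cP$.

\begin{remark}\label{rem:lambda}
The target need not be exactly exchangeable with the controls. Suppose that
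Assumption~\ref{as:exch} holds except that $V_0$ has a density bounded by
$\Lambda$ with respect to $\pi$. The law of the array $(Y_{ij}(0))$ is then at
most $\Lambda$ times its law in the exchangeable case. So the risk bound in
Theorem~\ref{thm:upper} and the error probabilities in Theorem~\ref{thm:ci}
grow by at most the factor $\Lambda$. Bounded bias in the choice of the target
thus leaves the rate unchanged.
\end{remark}

\subsection{Optimality of the estimator}

No procedure improves on Theorem~\ref{thm:upper} by more than a constant, even
with knowledge of $\Gamma$ and $p$.

\begin{thm}\label{thm:lower}
Fix $\Gamma>1$ and $\delta\in(0,1/2)$. There is $c=c(\Gamma,\delta)>0$ such
that, for all $n_0=n_1=n\ge1$, $m\ge1$ and $p\in(0,1]$, and for every
estimator $\tilde\tau$, some model in $\cP$ has
\[
\Prob\big(|\tilde\tau-\tau|\ge cp\min\{1,\rho\}\big)\ge\tfrac12-\delta .
\]
\end{thm}

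\noindent See Appendix~\ref{app:lower} for the proof. The third term of
$\rho^2$ has a simple source. Suppose that a binary confounder changes each
risk by a fraction $a$, in a direction that depends on the outcome. This
biases the estimate by an amount of order $pa$. The direction for the target
shows up only in its co-occurrences with the controls, whose rates change by a
fraction of order $a^2$. With $nmp^2$ co-occurrences, it cannot be determined
unless $a^4nmp^2\gtrsim1$.

\begin{cor}\label{cor:rate}
Fix $\Gamma>1$ and let $n_0=n_1=n$. Then~\eqref{eq:rate} holds for all $n$,
$m$ and $p$. Along a sequence of such triples, there are estimators with
$(\tilde\tau-\tau)/p\to0$ in probability, uniformly over $\cP$, if and only if
\[
np\to\infty,\qquad m\to\infty\qquad\text{and}\qquad nmp^2\to\infty .
\]
For $\alpha<1/2$, any interval that covers $\tau$ with probability at least
$1-\alpha$ over $\cP$ has, in some model, length at least
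$c(\Gamma,\alpha)p\min\{1,\rho\}$ with probability at least $1/4-\alpha/2$.
\end{cor}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}, using the estimator $0$
when $\rho>1$. For the last claim, apply Theorem~\ref{thm:lower} to the
midpoint of the interval with $\delta=1/4-\alpha/2$.
\end{proof}

For example, the three conditions hold when $p=n^{-2/3}$ and
$m=\lceil n^{1/2}\rceil$. With binary outcomes, the expected fraction of units
that have any control event is then $O(n^{-1/6})$.

\section{Estimating the Conditional Effect on the Treated}\label{sec:cate}

Let $H^s$ be the set of functions on $[0,1]^d$ whose partial derivatives of
order at most $s_0=\lceil s\rceil-1$ are bounded by one, and whose derivatives
of order $s_0$ are H\"older continuous with exponent $s-s_0$ and constant one.
Fix $b\ge1$. Let $\cP_s$ consist of the models in $\cP$ in which
$X\in[0,1]^d$ has a density between $1/b$ and $b$ under $P_1$, and
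$\tau(\cdot)/p\in H^s$ almost surely. The baseline risks and the propensity
score may be discontinuous in $x$.

To estimate $\tau$ at a point $x^\circ$, take a cube $A\subset[0,1]^d$ that
contains $x^\circ$ and has side
\begin{equation}\label{eq:h}
h=\max\big\{(np)^{-1/(2s+d)},\ (nmp^2)^{-1/(4s+d)}\big\}.
\end{equation}
Rescale $A$ to the unit cube, and let $\phi(x)$ be the vector of monomials of
degree at most $s_0$ in the rescaled coordinates. The matrix
$G=\E_1[\phi(X)\phi(X)^\top\mid X\in A]$ has smallest eigenvalue at least some
$\lambda_0=\lambda_0(s,d,b)>0$. Let $\what G$ be its empirical version. For
each coordinate $\phi_l$, apply~\eqref{eq:est} to the units with $X_i\in A$
and the outcomes $\phi_l(X_i)Y_{ij}$, and call the result $\what\beta_l$. Let
$\what\tau(x^\circ)$ be $\phi(x^\circ)^\top\what G^{-1}\what\beta$, truncated
to $[-p,p]$. Set it to zero if either arm has no unit in $A$ or if $\what G$
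has an eigenvalue below $\lambda_0/2$.

\begin{thm}\label{thm:cate}
Let $\Gamma>1$, $s>0$, $n_0=n_1=n$, $np\ge1$ and $nmp^2\ge1$. For every
$x^\circ\in[0,1]^d$,
\[
\inf_{\tilde\tau}\sup_{\cP_s}\E\{\tilde\tau-\tau(x^\circ)\}^2\asymp
p^2\Big\{(np)^{-\frac{2s}{2s+d}}+\frac1m+(nmp^2)^{-\frac{2s}{4s+d}}\Big\},
\]
with constants depending only on $\Gamma$, $s$, $d$ and $b$. The estimator
$\what\tau(x^\circ)$ attains this rate.
\end{thm}

\noindent See Appendices~\ref{app:cate} and~\ref{app:lower} for the proof. The
first term is again the rate of a randomized trial. The other two are the cost
of the unobserved confounder, and they do not depend on its dimension.

\section{Discussion}

A bound on the selection odds leaves the risk ratio of a single rare event
uncertain by a factor of $\Gamma$ in each direction. With exchangeable
negative controls that are independent given the confounder, the same bound
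gives consistent estimation, and $\Gamma$ affects only the constant in the
error. The rate~\eqref{eq:rate} also offers guidance for design. When
$np^2\le m\le n$, doubling the number of controls is worth as much as doubling
the number of patients. When $np$ is large, the worst-case error has the same
order as in a randomized trial only if $m$ is at least of order $n$.

The results have limits. They hold on average over the type of the target, so
they do not protect a target that is confounded in a way unlike all the
controls. The number $p$ bounds the risk given the unobserved state, and it
exceeds the observed prevalence when the confounder concentrates risk in a
small subgroup. We estimate effects on the treated because we place no
structure on $Y_0(1)$. If $Y_0(1)$ also has a type as in
Remark~\ref{rem:lambda}, then exchanging the arms gives the effect on the
untreated, and hence the population average effect. We have not optimized the
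constants, and we report no numerical experiments.

Finally, the worst case in Theorem~\ref{thm:lower} involves a confounder that
is only weakly related to the outcomes. It would be useful to know whether a
single procedure attains~\eqref{eq:rate} and also the faster rates available
when a bridge function of moderate variance exists.

\newpage\appendix

\section{Proofs for the estimators}

\subsection{Proof of Proposition~\ref{prop:lms}}\label{app:lms}

In this proof we write $n$ for $n_0$. By~\eqref{eq:step},
\[
\eta\le\frac12,\qquad
\kappa_1:=\frac{\eta m}{np}\le\frac1{144},\qquad
\kappa_2:=\frac{\eta^2m}{np^2}\le\frac1{144^2}.
\]
Let $\E^j$ denote expectation given $\zeta_1,\dots,\zeta_{j-1}$. These
variables determine $w^{(j)}$.

\paragraph{Step 1: Splitting the weights.}
Let $d_j$ be the vector with entries $\eta w^{(j)}_i\var(\zeta_{ij})/n$. Then
\[
\E^j[\eta r_j\zeta_j]=-d_j,\qquad
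\|d_j\|\le\frac{\kappa_1}m\|w^{(j)}\| .
\]
Define a signal part and a noise part by $\theta_1=\one$, $\nu_1=0$ and
\[
\theta_{j+1}=\theta_j+\eta r_jf_j-d_j,\qquad
\nu_{j+1}=\nu_j+\eta r_j\zeta_j+d_j .
\]
Thus $w^{(j)}=\theta_j+\nu_j$, and $(\nu_j)$ is a martingale. Put
\begin{gather*}
R=\sum_{j\le m}\E r_j^2,\qquad
A=\max_{j\le m+1}\E\|\theta_j-w^*\|^2,\qquad
M=\max_{j\le m+1}\E\|w^{(j)}\|^2,\\
B=\|\one-w^*\|^2,\qquad
\Delta=\sum_{j\le m}(y_j-\ip{w^*}{f_j})^2 .
\end{gather*}
All of these are finite, by induction on $j$ and the fourth moment assumption.

\paragraph{Step 2: The noise part is spread over all directions.}
For fixed $w,g\in\R^n$, expanding the product and using independence gives
\[
\E\big[\ip w{\zeta_j}^2\ip g{\zeta_j}^2\big]\le
3\var\ip w{\zeta_j}\,\var\ip g{\zeta_j}+\frac1{n^4p^3}\sum_iw_i^2g_i^2 ,
\]
and $\var\ip g{\zeta_j}\le\|g\|^2/(np)$. Write $r_j=b_j-\ip{w^{(j)}}{\zeta_j}$,
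where $b_j=y_j-\ip{w^{(j)}}{f_j}$ is determined by the past. Then
$\E^jr_j^2=b_j^2+\E^j\ip{w^{(j)}}{\zeta_j}^2$ and
$r_j^2\le2b_j^2+2\ip{w^{(j)}}{\zeta_j}^2$. Hence
\begin{equation}\label{eq:fourth}
\E^j\big[r_j^2\ip g{\zeta_j}^2\big]\le
\frac{6\|g\|^2}{np}\,\E^jr_j^2
+\frac2{n^4p^3}\sum_i\big(w^{(j)}_i\big)^2g_i^2 .
\end{equation}
Martingale increments are orthogonal, and a variance is at most a second
moment. So $\E\ip g{\nu_l}^2\le\eta^2\sum_{j<l}\E[r_j^2\ip g{\zeta_j}^2]$.

We use~\eqref{eq:fourth} in two ways. First, we sum it over the orthonormal
basis of coordinate vectors multiplied by $\sqrt n$. Second, we take $g=f_l$,
whose entries lie in $[0,1]$. With
\[
Q:=\eta^2\Big(\frac{6R}p+\frac{2mM}{n^2p^3}\Big),
\]
the two choices give
\begin{equation}\label{eq:noise}
\E\|\nu_l\|^2\le Q\quad(l\le m+1),\qquad
\E\ip{f_l}{\nu_l}^2\le\frac Qn\quad(l\le m).
\end{equation}
In particular,
\begin{equation}\label{eq:Mbar}
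M\le\bar M:=3(\|w^*\|^2+A+Q).
\end{equation}

\paragraph{Step 3: Progress of the signal part.}
Define
\[
\xi_j:=r_j+\ip{\theta_j-w^*}{f_j}
=\big(y_j-\ip{w^*}{f_j}\big)-\ip{\nu_j}{f_j}-\ip{w^{(j)}}{\zeta_j}.
\]
The last term is centered given the past, and its second moment is at most
$M/(np)$. By~\eqref{eq:noise} and the inequalities $2Q\le\bar M\le\bar M/p$,
\begin{equation}\label{eq:Xi}
\Xi:=\sum_{j\le m}\E\xi_j^2\le2\Delta+\frac{2mQ}n+\frac{mM}{np}
\le2\Delta+\frac{2m\bar M}{np}.
\end{equation}
Let $h_j=\theta_j-w^*+\eta r_jf_j$. Since $\eta\|f_j\|^2\le1/2$ and
$2r_j\xi_j\le r_j^2+\xi_j^2$,
\begin{align*}
\|h_j\|^2&=\|\theta_j-w^*\|^2+2\eta r_j(\xi_j-r_j)+\eta^2r_j^2\|f_j\|^2\\
&\le\|\theta_j-w^*\|^2+\eta\xi_j^2-\tfrac12\eta r_j^2 .
\end{align*}
Also $h_j=(\theta_{j+1}-w^*)+d_j$, so
\[
\|\theta_{j+1}-w^*\|^2\le\|h_j\|^2+2\|\theta_{j+1}-w^*\|\,\|d_j\| .
\]
By the Cauchy--Schwarz inequality, the expectations of the last terms sum to
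at most $2\kappa_1\sqrt{AM}\le A/2+2\kappa_1^2M$. Put
$T=B+\eta\Xi+2\kappa_1^2M$. Summing over $j\le l$ gives, for $0\le l\le m$,
\[
\E\|\theta_{l+1}-w^*\|^2+\frac\eta2\sum_{j\le l}\E r_j^2\le T+\frac A2 .
\]
Maximizing over $l$, and then taking $l=m$, we obtain
\begin{equation}\label{eq:AR}
A\le2T,\qquad\eta R\le4T .
\end{equation}

\paragraph{Step 4: Combining the bounds.}
From~\eqref{eq:Mbar} and~\eqref{eq:Xi},
\begin{equation}\label{eq:T}
T\le B+2\eta\Delta+(2\kappa_1+2\kappa_1^2)\bar M
\le B+2\eta\Delta+3\kappa_1\bar M .
\end{equation}
From~\eqref{eq:AR} and $np\ge1$, we have $Q\le24\eta T/p+2\kappa_2\bar M$.
Substituting this in~\eqref{eq:Mbar} and using $6\kappa_2\le1/2$ gives
\[
\bar M\le6\|w^*\|^2+(12+144\eta/p)\,T .
\]
Because $\kappa_1\eta/p=\kappa_2$,
\[
3\kappa_1\bar M\le18\kappa_1\|w^*\|^2+(36\kappa_1+432\kappa_2)T
\le18\kappa_1\|w^*\|^2+T/2 .
\]
So~\eqref{eq:T} yields $T\le2B+4\eta\Delta+36\kappa_1\|w^*\|^2$. Finally,
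by~\eqref{eq:AR},
\[
\frac Rm\le\frac{4T}{\eta m}\le
\frac{8B}{\eta m}+\frac{16\Delta}m+\frac{144\|w^*\|^2}{np},
\]
as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:ci}}\label{app:ci}

(a) The difference $D_0(\what w)-\tau_{\rm s}$ is the contrast computed from
the column $(Y_{i0}(0))_i$. Given the first two groups, its absolute value is
exchangeable with the $\ell$ scores $|D_j(\what w)|$ of the third group. If it
exceeds $q$, then fewer than $k$ of the other scores are at least as large. At
most $k$ of the $\ell+1$ scores can have this property. So the interval misses
$\tau_{\rm s}$ with probability at most $k/(\ell+1)\le\alpha$.

(b) Fix a grid value $p'$, and let $q(p')$ be the $k$-th largest score
$|D_j(\bar w(p'))|$ in the third group. The $2\ell$ scores of the second and
third groups are exchangeable. Rank them, breaking ties at random. If
$q(p')>t(p')$, then the top $k$ scores all exceed $t(p')$, so fewer than $k/4$
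of them come from the second group. That count is hypergeometric with mean
$k/2$. By Hoeffding's inequality for sampling without replacement~\cite{Hoe},
it falls below $k/4$ with probability at most $e^{-2k(1/4)^2}=e^{-k/8}$. A
union bound shows that $q\le\min_{p'}t(p')$, except with probability
$(1+\log_2n_0)e^{-k/8}$.

Since $n_0p\ge1$, the grid contains a value $p^*\in[p,2p)$, and the model lies
in $\cP(\Gamma,p^*)$. Each contrast $D_j(\bar w(p^*))$ in the second group has
the law of $D_0(\bar w(p^*))-\tau_{\rm s}$. By Theorem~\ref{thm:upper} and
$\ell\ge m/5$, its second moment is at most $C'\Gamma p^2\rho^2$ for a
universal $C'$. At least $k/4\ge\alpha\ell/8$ of these $\ell$ scores are
$t(p^*)$ or larger, so $\E\,t(p^*)^2\le8C'\Gamma p^2\rho^2/\alpha$. Markov's
inequality finishes the proof.\qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:cate}}\label{app:cate}

Let $\beta=\E_1[\phi(X)\tau(X)\mid X\in A]$, so that each entry of $\beta$ is
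at most $p$ in absolute value. By Taylor's theorem, $\tau(\cdot)$ is within
$O(ph^s)$ of a polynomial of degree at most $s_0$ on $A$. The map
$\tau(\cdot)\mapsto\phi(x^\circ)^\top G^{-1}\beta$ evaluates such polynomials
exactly at $x^\circ$ and is bounded in the supremum norm. Hence
\[
|\phi(x^\circ)^\top G^{-1}\beta-\tau(x^\circ)|\lesssim ph^s .
\]

We have $P_1(X\in A)\ge h^d/b$, and $P_0(X\in A)\ge h^d/(b\Gamma)$ because
$L\le\Gamma$. By Chebyshev's inequality, each arm has at least
$nh^d/(2b\Gamma)$ units in $A$, except with probability $O(1/(nh^d))$.
Condition on which units lie in $A$, and suppose that these counts are
reached.

Restricting both arms to $A$ multiplies $L$ by a constant, so~\eqref{eq:gamma}
still holds. Since $0\le\phi_l\le1$ and $X$ is part of the state, the outcomes
$\phi_l(X_i)Y_{ij}$ satisfy Assumptions~\ref{as:exch} and~\ref{as:rare}, with
effect on the treated $\beta_l$. Theorem~\ref{thm:upper} and~\eqref{eq:h} give
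\[
\E(\what\beta_l-\beta_l)^2\lesssim
p^2\Big\{\frac1{nh^dp}+\frac1m+\frac1{p\sqrt{nh^dm}}\Big\}
\lesssim p^2\Big(h^{2s}+\frac1m\Big).
\]
Each entry of $\what G-G$ has mean square $O(1/(nh^d))$. So $\what G$ has an
eigenvalue below $\lambda_0/2$ with probability $O(1/(nh^d))$. Otherwise we
use
\[
\what G^{-1}\what\beta-G^{-1}\beta
=\what G^{-1}(\what\beta-\beta)+\what G^{-1}(G-\what G)G^{-1}\beta ,
\]
in which both inverses are bounded. On the exceptional events the error is at
most $2p$, because of the truncation. Since $1/(nh^d)\le h^{2s}$, the mean
squared error is $O(p^2(h^{2s}+1/m))$, which is the stated rate.\qed

\section{Proofs of the lower bounds}

In all of the following models the outcomes are binary, and $X$ is uniform on
$[0,1]^d$ and independent of the rest of the state in both arms. We use two
standard facts. First, bounding the Kullback--Leibler divergence by the
chi-square divergence shows that, for $g,g'\in[1/4,3/4]$,
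\begin{equation}\label{eq:kl}
\KL\{\Bern(pg)\,\|\,\Bern(pg')\}\le\frac{p(g-g')^2}{g'(1-pg')}\le6p(g-g')^2 .
\end{equation}
Second, suppose that two data distributions have divergence at most
$8\delta^2$ and that their parameters differ by $2t$. By Pinsker's inequality
their total variation distance is at most $2\delta$. So any estimator errs by
at least $t$ with probability at least $1/2-\delta$, on average over the two.
We call this the \emph{two-point bound}.

\subsection{A model with a binary confounder}\label{app:binary}

Fix a function $a:[0,1]^d\to[0,1/2]$. Let $U=(X,S)$, where $S$ is uniform on
$\{-1,1\}$ under $P_0$, and let the types be uniform on $\{-1,1\}$. Set
\[
L(U)=1+\epsilon S,\qquad f(U,v)=\tfrac12\{1+a(X)Sv\}.
\]
Let $Y_0(1)\sim\Bern(p/2)$ be independent of everything else. Since
$(1+\epsilon)/(1-\epsilon)=\Gamma$, this model is in $\cP$, and
\begin{equation}\label{eq:taubin}
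\tau(x)=-\tfrac12\,p\epsilon\,a(x)V_0 .
\end{equation}

\begin{lemma}\label{lem:kl}
In this model with $n_0=n$, and given $V_1,\dots,V_m$, the divergence between
the laws of the observed data for $V_0=1$ and $V_0=-1$ is at most
$36\,nmp^2\int a(x)^4\,dx$.
\end{lemma}

\begin{proof}
The treated data, and the pairs $(X_i,W_i)$ of the untreated, have laws that
do not depend on $V_0$. For an untreated unit let $\mu=\E_0[S\mid X,W]$. Given
$(X,W)$, the target is Bernoulli with mean $p\{1+a(X)\mu V_0\}/2$.
By~\eqref{eq:kl}, the unit contributes at most $6p\,\E_0[a(X)^2\mu^2]$.

Let $q_\pm$ be the probability mass function of $W$ given $X$ and $S=\pm1$.
Then
\[
\E_0[\mu^2\mid X]=\sum\frac{(q_+-q_-)^2}{2(q_++q_-)}
\le\sum(\sqrt{q_+}-\sqrt{q_-})^2\le\KL(q_+\|q_-)\le6mp\,a(X)^2,
\]
where the last step applies~\eqref{eq:kl} to each control. Summing over the
$n$ untreated units gives the result.
\end{proof}

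\subsection{Proof of Theorem~\ref{thm:lower} and of the lower bound in
Theorem~\ref{thm:cate}}\label{app:lower}

It suffices to treat the three terms of each rate separately. Let
$\varphi:\R^d\to[0,1]$ be infinitely differentiable and supported in
$[-1/2,1/2]^d$, with $\varphi(0)=1$. For $h\le1$, put
$a_h(x)=c_1h^s\varphi((x-x^\circ)/h)$. Here $c_1\in(0,1/2]$ is a constant with
$6c_1^2\le8\delta^2$ and $36c_1^4\le8\delta^2$. For Theorem~\ref{thm:cate} we
take $\delta=1/4$, and we also choose $c_1$ so small that $2a_h\in H^s$ for
all $h\le1$. The mean squared error bound then follows from the bound in
probability.

\paragraph{The term in $nmp^2$.}
Use the binary model. For $\tau$, take $a\equiv c_1\min\{1,(nmp^2)^{-1/4}\}$.
For $\tau(x^\circ)$, take $a=a_h$ with $h=(nmp^2)^{-1/(4s+d)}$, so that the
model lies in $\cP_s$. In both cases Lemma~\ref{lem:kl} bounds the divergence
by $36c_1^4$. Apply the two-point bound to $V_0=\pm1$, conditionally on the
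other types. By~\eqref{eq:taubin}, every estimator errs by at least
$p\epsilon\,a(x^\circ)/2$ with probability at least $1/2-\delta$.

\paragraph{The term in $m$.}
Let $K$ be the smallest odd integer with $K\ge m/\delta$. Let $U=(X,S)$, with
$S$ uniform on $\{-1,1\}^K$ under $P_0$. Let each type $V_j=(I_j,\sigma_j)$ be
uniform on $\{1,\dots,K\}\times\{-1,1\}$. Set
\[
L(U)=1+\epsilon\operatorname{sign}\Big(\sum_{l}S_l\Big),\qquad
f(U,V_j)=\tfrac12(1+\sigma_jS_{I_j}),
\]
and let $Y_0(1)\sim\Bern(p/2)$ be independent of everything else. Then
$\tau(x)\equiv\tau=-p\epsilon\sigma_0\gamma_K/2$, where
$\gamma_K=K^{-1}\E_0|\sum_lS_l|$. H\"older's inequality and the bound
$\E_0(\sum_lS_l)^4\le3K^2$ give $\gamma_K\ge(3K)^{-1/2}$.

With probability at least $1-\delta$, the index $I_0$ differs from all of
$I_1,\dots,I_m$. On that event the observed target is $\Bern(p/2)$ and
independent of $(X,W)$ in both arms, for either value of $\sigma_0$. So every
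estimator errs by at least $p\epsilon\gamma_K/2\gtrsim p/\sqrt m$ with
probability at least $(1-\delta)/2$. This model lies in $\cP_s$, so the bound
applies to both theorems.

\paragraph{The term in $np$.}
Take $L\equiv1$ and $f\equiv0$. Compare $Y_0(1)\sim\Bern(p/4)$ with
$Y_0(1)\mid X\sim\Bern(p/4+pa(X))$. For $\tau$, take
$a\equiv c_1\min\{1,(np)^{-1/2}\}$. For $\tau(x^\circ)$, take $a=a_h$ with
$h=(np)^{-1/(2s+d)}$, so that both models lie in $\cP_s$. By~\eqref{eq:kl},
the divergence is at most $6np\int a^2\le6c_1^2$. The parameters differ by
$pa(x^\circ)$, and the two-point bound completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

Both parts use the model of Appendix~\ref{app:binary} with constant $a$.

(a) The law of $(X,W)$ among the treated has density $\E_0[L\mid X,W]$ with
respect to its law among the untreated. Also
$\E_0[Y_0\mid X,W]=p\,\E_0[f(U,V_0)\mid X,W]$. By Lemma~\ref{lem:ratio},
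\[
\tau_{\rm adj}-\tau=p\,\E_0\cov_0\{L,f(U,V_0)\mid X,W\}
=\tfrac12\,p\epsilon aV_0\,\E_0\var_0(S\mid X,W).
\]
We may generate each control as a product $B_jC_j$, where the
$B_j\sim\Bern(p)$ are independent of everything else and
$C_j\sim\Bern(f(U,V_j))$. Conditioning also on the $B_j$ can only reduce the
expected conditional variance. When all the $B_j$ vanish, $W$ carries no
information about $S$. Hence $\E_0\var_0(S\mid X,W)\ge(1-p)^m$. Take $a=1/2$.

(b) Put $H=\sqrt{r(mp+r)}$ and $a=\epsilon/(16H)$. The type $V_0$ is
independent of the weights and the states, so
\begin{equation}\label{eq:corr}
\E[V_0(\what\tau_\omega-\tau)]
=\frac{pa}2\Big(\epsilon-\E\sum_{Z_i=0}\omega_iS_i\Big).
\end{equation}
Condition on $V_1,\dots,V_m$ and on $(X_i,W_i)$ for all units, which fixes the
weights. For an untreated unit, the conditional mean of $S_i$ is
$\tanh(T_i/2)$, where $T_i=\sum_{j=1}^mT_{ij}$ is the log likelihood ratio:
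\[
T_{ij}=V_j\{Y_{ij}b_1-(1-Y_{ij})b_0\},\quad
b_1=\log\frac{1+a}{1-a},\quad
b_0=\log\frac{1-p(1-a)/2}{1-p(1+a)/2}.
\]
Because the weights are nonnegative and sum to one,
$\E\sum_i\omega_iS_i\le\frac12\E\max_i|T_i|$.

Since $a\le1/2$, we have $0\le b_1\le4a$ and $0\le b_0\le4pa$. Given $S_i$
alone, the $T_{ij}$ are i.i.d.\ over $j$, with
\[
|T_{ij}|\le4a,\qquad
|\E[T_{ij}\mid S_i]|=\frac{pa}2(b_1+b_0)\le4pa^2,\qquad
\E[T_{ij}^2\mid S_i]\le32pa^2 .
\]
Take $\lambda=r/(4aH)\le1/(4a)$. The inequality $e^t\le1+t+t^2$ for $|t|\le1$
gives $\E e^{\pm\lambda T_i}\le\exp\{mpa^2(4\lambda+32\lambda^2)\}$. Jensen's
inequality, applied to the sum of these $2n$ exponentials, yields
\[
\E\max_i|T_i|\le\frac r\lambda+4mpa^2+32\lambda mpa^2
\le12aH+4a^2H^2\le\epsilon .
\]
So~\eqref{eq:corr} is at least $pa\epsilon/4$. Since $|V_0|=1$,
\[
\E(\what\tau_\omega-\tau)^2\ge\frac{p^2a^2\epsilon^2}{16}
=\frac{p^2\epsilon^4}{4096\,H^2},
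\]
which is the claim.\qed

\end{document}
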